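\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newcommand{\R}{\mathbb R}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\range}{range}
\DeclareMathOperator{\diag}{diag}

\begin{document}

\title{On the Radius of Convexity of Quadratic Transformations\\
and the Complexity of Local and Global Convexity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give an exact formula for the radius up to which all balls about a point, regular or singular, have convex images under a quadratic map from $\R^n$ to $\R^m$. For rational data and fixed $m$, this radius can be computed in time $n^{O(m)}$, and convexity of the whole range can be decided in time $n^{O(m^2)}$, up to factors polynomial in the bit size. Under the Exponential Time Hypothesis, both exponents are optimal up to constant factors.
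\end{abstract}

\section{Introduction}

Consider a quadratic transformation $f=(f_1,\ldots,f_m)$ of $\R^n$, with
\[
f_i(x)=\frac12x^TA_ix+a_i^Tx,\quad A_i=A_i^T,\quad i=1,\ldots,m,
\]
together with its joint numerical range and the images of balls,
\[
F_m=\{f(x):x\in\R^n\},\qquad F_m(\epsilon)=\{f(x):\|x\|\le\epsilon\}.
\]
We ask at what radius the convexity of $F_m(\epsilon)$ is first lost, and how hard it is to recognize the convexity of these sets.

The subject begins in 1941 with Dines \cite{Di}, who proved that two quadratic forms always have a convex range. Brickman \cite{Br} obtained the analogue on the sphere for $n\ge3$ in 1961. In 1998, Polyak \cite{P98} treated two quadratic functions ($n\ge2$) and three forms ($n\ge3$), assuming that some combination of the $A_i$ is positive definite. The case $m=2$ was settled by Flores-Baz\'an and Opazo \cite{FO} in 2016, and a polynomial-time test is given in \cite{NCS}. For recent work on three forms, see \cite{HN}. When $m$ is part of the input, Ramana and Goldman \cite{RG} showed that recognizing convexity is NP-hard. Dymarsky et al.\ \cite{DGVP} proposed a randomized search for certificates of nonconvexity. To our knowledge, no exact polynomial-time test has been published for any fixed $m\ge3$. Membership is better understood. Following Barvinok \cite{B93}, Grigoriev and Pasechnik \cite{GP} showed how to decide whether $y\in F_m$ in time $n^{O(m)}$.

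The local theory starts from Polyak's convexity principle \cite{P01}. With the constant obtained by Xia \cite{X}, it takes the following form.

\begin{theorem}[\cite{P01,X}]\label{thm:PX}
Put $\nu=\min_{\|c\|=1}\|\sum_ic_ia_i\|$ and $L_{\rm new}=\sqrt{\lambda_{\max}(\sum_iA_i^2)}$. If $2L_{\rm new}\epsilon<\nu$, then $F_m(\epsilon)$ is convex.
\end{theorem}

This is a lower bound for the \emph{radius of convexity}
\[
\epsilon_f=\inf\{\epsilon>0:\ F_m(\epsilon)\text{ is not convex}\}\in[0,+\infty].
\]
Dymarsky \cite{Dy} improved the bound to the radius of stable convexity, that is, of convexity that survives perturbations of the data. Both bounds vanish at a singular point ($\nu=0$), although $\epsilon_f$ may be infinite there.

In this paper, we determine $\epsilon_f$ for every $f$. Other centers are covered by translation. The formula involves only restrictions of $f$ to spheres whose dimension is bounded in terms of $m$. We then prove the following time bounds for rational data and fixed $m$. Factors polynomial in the bit size are omitted. The lower bounds hold for all large $m$ under the Exponential Time Hypothesis (ETH).
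\begin{center}
\begin{tabular}{lcc}
\hline
Problem & Upper bound & Lower bound\\
\hline
Computing $\epsilon_f$ & $n^{O(m)}$ & $n^{\Omega(m)}$\\
Convexity of $F_m$, given a positive definite combination & $n^{O(m)}$ & $n^{\Omega(m)}$\\
Convexity of $F_m$ in general & $n^{O(m^2)}$ & $n^{\Omega(m^2)}$\\
\hline
\end{tabular}
\end{center}
Thus local convexity has an exponent of the same order as membership, while under ETH global convexity needs a quadratic one. The upper bound in the last line adapts the technique of \cite{GP}. The main new points are the matching lower bound and the formula behind the first two lines.

Section 2 contains the formula, the algorithms and the lower bounds. Section 3 treats the definite case, shows without ETH that the complement of $F_m$ can have $n^{\Omega(m^2)}$ components, and gives examples. Section 4 lists two open questions.

We write $A(c)=\sum_ic_iA_i$ and $a(c)=\sum_ic_ia_i$. The norm is Euclidean, $H^+$ is the pseudoinverse of $H$, and $\inf\emptyset=+\infty$. A convex set counts as an exposed face of itself. In complexity statements, $n\ge2$, the data are rational numbers of bit size at most $\tau$, and time means bit operations. Constants in exponents are absolute, and $C_m$ denotes a computable quantity depending only on $m$.

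\section{Main Results}

We first establish the formula for $\epsilon_f$. Put
\[
d_m=(m+1)^3+m,\qquad H(c)=I+A(c),\qquad z(c)=-H(c)^+a(c),
\]
\[
\mathcal C=\{c\in\R^m:\ H(c)\succeq0,\ \ 1\le\dim\ker H(c)\le d_m,\ \ a(c)\in\range H(c)\}.
\]
For $c\in\mathcal C$, let $\rho(c)$ be the infimum of all $s>0$ for which
\[
\{f(z(c)+u):\ u\in\ker H(c),\ \|u\|=s\}
\]
is not convex. Finding $\rho(c)$ is a problem in at most $d_m$ variables, however large $n$ is.

Two lemmas are needed. The second adapts an argument of Knill, Laflamme and Viola \cite{KLV}, which Li and Poon \cite{LP} used to prove that joint numerical ranges in high dimension are star-shaped.

\begin{lemma}[\cite{As}]\label{lem:As}
Let $K\subset\R^m$ be compact and convex. A point that lies in a face of $K$ of dimension at most $j$ is a limit of points that lie in exposed faces of dimension at most $j$.
\end{lemma}

\begin{lemma}\label{lem:sphere}
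Let $E$ be a Euclidean space with $\dim E>d_m$, and let $g:E\to\R^m$ be a polynomial map of degree at most two. There is $y_0\in\R^m$ such that, for every $s\ge0$, the sphere $\|u\|=s$ and the ball $\|u\|\le s$ have the same image under $\widetilde g(u)=g(u)-\|u\|^2y_0$.
\end{lemma}

\begin{proof}
Write $g(u)=g(0)+Ju+\beta(u,u)$, with $J$ linear and $\beta$ symmetric bilinear. Let $T=(m+1)^2+1$. Choose successively orthonormal vectors $e_1,\ldots,e_T\in\ker J$ with $\beta(e_i,e_j)=0$ for $i\ne j$. This is possible because each choice is subject to at most $m+(T-1)(m+1)=d_m$ linear conditions.

Tverberg's theorem \cite{Tv} says that any $(q-1)(m+1)+1$ points of $\R^m$ can be split into $q$ groups whose convex hulls have a common point. Apply it with $q=m+2$ to the points $\beta(e_i,e_i)$. We obtain a point $y_0$, disjoint index sets $I_1,\ldots,I_{m+2}$ and weights $\lambda_i\ge0$ such that
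\[
\sum_{i\in I_j}\lambda_i=1,\qquad \sum_{i\in I_j}\lambda_i\beta(e_i,e_i)=y_0,\qquad j=1,\ldots,m+2.
\]
The vectors $\sum_{i\in I_j}\sqrt{\lambda_i}\,e_i$ span a space $V$ of dimension $m+2$ on which $Jv=0$ and $\beta(v,v)=\|v\|^2y_0$.

Let $\|u\|\le s$. The $m+1$ linear equations $u^Tv=0$, $\beta(u,v)=0$ have a nonzero solution $v\in V$. Scale it so that $\|v\|^2=s^2-\|u\|^2$. Then $\|u+v\|=s$ and $\widetilde g(u+v)=\widetilde g(u)$.
\end{proof}

\begin{theorem}\label{thm:radius}
For every quadratic transformation $f$,
\begin{equation}\label{eq:radius}
\epsilon_f=\inf_{c\in\mathcal C}\sqrt{\|z(c)\|^2+\rho(c)^2}.
\end{equation}
\end{theorem}

\begin{proof}
For $c\in\R^m$ and $r>0$, let $S(c,r)$ be the set of minimizers of $c^Tf(x)$ over $\|x\|\le r$, and put $K(r)=\conv F_m(r)$. The face of $K(r)$ on which $c^Ty$ is minimal equals $\conv f(S(c,r))$, and it meets $F_m(r)$ exactly in $f(S(c,r))$. In particular, $f(S(c,r))$ is convex whenever $F_m(r)$ is.

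Suppose that $\mu\ge0$, that $H=A(c)+\mu I\succeq0$ has kernel $E$, and that $Hz=-a(c)$ with $z\perp E$. Then
\[
c^Tf(x)=\frac12(x-z)^TH(x-z)-\frac\mu2\|x\|^2-\frac12z^THz .
\]
If $E\ne\{0\}$, it follows that for all $s>0$, with $r_s=\sqrt{\|z\|^2+s^2}$,
\begin{equation}\label{eq:S}
S(c,r_s)=
\begin{cases}
z+\{u\in E:\|u\|=s\},&\mu>0,\\
z+\{u\in E:\|u\|\le s\},&\mu=0.
\end{cases}
\end{equation}
Conversely, any $x\in S(c,r)$ has a multiplier $\mu\ge0$ with $H\succeq0$, $Hx=-a(c)$ and $\mu(r-\|x\|)=0$; see \cite{MS}. Hence every $S(c,r)$ with more than one point has the form (\ref{eq:S}).

Taking $c\in\mathcal C$ and $\mu=1$ in (\ref{eq:S}) proves the inequality ``$\le$'' in (\ref{eq:radius}).

For the reverse inequality, suppose that $F_m(\epsilon)$ is not convex. Consider the pairs $(c,r)$ with $0<r\le\epsilon$ for which $f(S(c,r))$ is not convex. One such pair is $(0,\epsilon)$. Choose a pair for which the affine dimension $k$ of $f(S(c,r))$ is smallest.

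By minimality, for $0<r'\le\epsilon$ every exposed face of $K(r')$ of dimension less than $k$ lies in $F_m(r')$. Since $F_m(r')$ is closed, Lemma \ref{lem:As} gives
\begin{equation}\label{eq:faces}
\text{every face of $K(r')$ of dimension less than $k$ lies in $F_m(r')$},\qquad 0<r'\le\epsilon.
\end{equation}

Write the chosen set $S(c,r)$ as in (\ref{eq:S}), with $r=r_t$ and $t>0$. We claim that $\mu>0$ and $\dim E\le d_m$. Suppose not. If $\mu=0$, put $y_0=0$. Otherwise, take $y_0$ from Lemma \ref{lem:sphere}, applied to $u\mapsto f(z+u)$ on $E$. In both cases the sets
\[
G(s)=\{f(z+u)-\|u\|^2y_0:\ u\in E,\ \|u\|\le s\}
\]
satisfy $G(s)=f(S(c,r_s))-s^2y_0$ for $s>0$. They are compact, increase with $s$, and are continuous in $s$ in the Hausdorff metric. For $s>0$ they all have the same affine hull, because a polynomial that vanishes on a ball of $E$ vanishes on $E$. This hull has dimension $k$.

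For $0<s\le t$, the proper faces of $\conv f(S(c,r_s))$ are faces of $K(r_s)$ of dimension less than $k$. By (\ref{eq:faces}) they lie in $F_m(r_s)$, and hence in $f(S(c,r_s))$. So $G(s)$ contains the relative boundary of $\conv G(s)$.

Now let $y\in\conv G(t)$, and let $s\ge0$ be the smallest number with $y\in\conv G(s)$. If $s=0$, then $y=f(z)\in G(t)$. If $s>0$, continuity and minimality place $y$ on the relative boundary of $\conv G(s)$, so $y\in G(s)\subseteq G(t)$. Thus $G(t)$ is convex. This contradicts the choice of $(c,r)$ and proves the claim.

Consequently $c/\mu\in\mathcal C$, $z(c/\mu)=z$ and $\rho(c/\mu)\le t$. The right side of (\ref{eq:radius}) is therefore at most $r\le\epsilon$.
\end{proof}

\begin{remark}
Theorem \ref{thm:PX} follows from (\ref{eq:radius}). For $c\in\mathcal C$ we have $\|A(c)\|\ge1$, so $\|H(c)\|\le2\|A(c)\|\le2L_{\rm new}\|c\|$, and hence $\|z(c)\|\ge\nu/(2L_{\rm new})$. Dropping $\rho(c)$ and the bound on the dimension gives essentially the radius of \cite{Dy}. Earlier arguments that deduce convexity from the boundary appear in \cite{GJK,Dy}, under nondegeneracy assumptions.
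\end{remark}

We turn to the algorithms. They use quantifier elimination and a family of test matrices due to Gabizon and Raz.

\begin{lemma}[{\cite[Theorem 1.2]{Re}}]\label{lem:QE}
Consider a prenex formula over $\R$ with $\ell\ge1$ free variables and at most three quantifier blocks, the product of whose sizes is $k$. Suppose it involves $s\ge2$ integer polynomials of degree at most $D\ge2$ and bit size at most $\tau$. An equivalent quantifier-free formula can be computed in time $\tau^{O(1)}(sD)^{O(k\ell)}$, times the cost of evaluating the Boolean part. It is a disjunction of $(sD)^{O(k\ell)}$ conjunctions. Each conjunction consists of $(sD)^{O(k)}$ sign conditions on polynomials of degree $(sD)^{O(k)}$ and bit size $(\tau+\ell)(sD)^{O(k)}$.
\end{lemma}

\begin{lemma}[\cite{GR}]\label{lem:U}
Let $U_d(t)$ be the $n\times d$ matrix with entries $t^{ij}$. If $E\subseteq\R^n$ is a subspace of dimension $d$, then $U_d(t)^T$ is injective on $E$ for all but finitely many $t$.
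\end{lemma}

\begin{proof}
Identify $e\in\R^n$ with the polynomial $\sum_ie_is^i$. Choose a basis $p_1,\ldots,p_d$ of $E$ with strictly increasing degrees. In the expansion of $\det(p_l(t^j))_{j,l}$, the diagonal term has strictly larger degree than all others, by the rearrangement inequality. So this determinant is a nonzero polynomial.
\end{proof}

\begin{theorem}\label{thm:local}
The radius $\epsilon_f$ can be computed exactly, as a real algebraic number or $+\infty$, in time $C_mn^{O(m)}\tau^{O(1)}$.
\end{theorem}

\begin{proof}
By Theorem \ref{thm:radius}, $\epsilon_f=\inf\mathcal R$, where $\mathcal R$ is the set of $r>0$ such that
\begin{equation}\label{eq:test}
\{f(x):\ H(c)x=-a(c),\ \|x\|^2=r^2\}
\end{equation}
is nonconvex for some $c\in\mathcal C$. We describe $\mathcal R$ using only $m+1$ quantified variables.

Fix $d$ with $1\le d\le d_m$. Write $H=H(c)$, $U=U_d(t)$ and
\[
M=H+UU^T,\qquad Z=M^{-1}U,\qquad w=-M^{-1}a(c).
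\]
Consider the following conditions on $(c,t)$:
\begin{equation}\label{eq:chart}
M\succ0,\qquad HZ=0,\qquad Hw=-a(c).
\end{equation}
If $M$ is invertible, every $e\in\ker H$ satisfies $e=ZU^Te$, so $\ker H\subseteq\range Z$. Also, $HZ=0$ implies $HM^{-1}(M-H)=0$, that is, $H=HM^{-1}H$. Hence (\ref{eq:chart}) implies $H\succeq0$ and $\ker H=\range Z$. So either $c\in\mathcal C$, or $H$ is invertible and (\ref{eq:test}) has at most one point.

Conversely, let $c\in\mathcal C$ with $\dim\ker H=d$, and choose $t$ by Lemma \ref{lem:U} for $E=\ker H$. Then $M\succ0$, and $\ker H=\range Z$ by counting dimensions. Moreover $Hw=HM^{-1}Hz(c)=-a(c)$. Thus (\ref{eq:chart}) holds.

Under (\ref{eq:chart}), the set (\ref{eq:test}) equals
\[
\{f(w+Zu):\ u\in\R^d,\ \|w+Zu\|^2-r^2=0\}.
\]
Its nonconvexity is a first-order property of the coefficients of $m+1$ quadratic polynomials in $d$ variables. By Tarski's theorem, this property is expressed by a quantifier-free formula that depends only on $m$ and $d$. Substitute the actual coefficients, which are rational functions of $(c,t,r)$, and clear the powers of $\det M>0$. Express $M\succ0$ by leading principal minors.

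Together with (\ref{eq:chart}), this gives a formula in $m+2$ variables with at most $C_mn$ polynomials of degree at most $C_mn^2$. They can be expanded by interpolation in time $C_mn^{O(m)}\tau^{O(1)}$. Eliminate $(c,t)$ by Lemma \ref{lem:QE}, with $k=m+1$ and $\ell=1$, and take the union over $d$. This describes $\mathcal R$ by univariate sign conditions, and real root isolation gives its infimum.
\end{proof}

\begin{theorem}\label{thm:global}
In time $C_mn^{O(m^2)}\tau^{O(1)}$ one can decide whether $F_m$ is convex, and compute the set of all $\epsilon>0$ for which $F_m(\epsilon)$ is convex.
\end{theorem}

\begin{proof}
Put $p=m+1$ and $g(x)=(f(x),\|x\|^2)$, so that $A_p=2I$ and $a_p=0$. Put also $A_0=0$ and $a_0=0$. The map $g$ is proper, so $G=g(\R^n)$ is closed. We parametrize a dense subset of $G$ by $O(m)$ variables, using a perturbation as in \cite{GP}.

Let $D=\diag(1,\ldots,n)$. For $\delta>0$ and $c=(c_0,\ldots,c_p)$, define
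\[
g_i^\delta(x)=\frac12x^T(A_i+\delta D^i)x+a_i^Tx,\qquad H_\delta(c)=\sum_{i=0}^pc_i(A_i+\delta D^i).
\]
The condition that $\sum_ic_i(\alpha A_i+\delta D^i)$ has corank greater than $p$ defines an algebraic subset of the complex space $\mathbb P^1\times\mathbb P^p$. Its projection to $\mathbb P^1$ is algebraic. The projection omits the point $\alpha=0$, since a nonzero polynomial of degree at most $p$ has at most $p$ roots. So it is finite. Hence, for all small $\delta>0$ and all $c\ne0$, the corank of $H_\delta(c)$ is at most $p$.

For $\omega=(c,\delta,t,\theta,v)$ with $\theta,v\in\R^p$, put $U=U_p(t)$ and
\[
M(\omega)=H_\delta(c)+U\diag(\theta)U^T,\qquad \Xi(\omega)=M(\omega)^{-1}(Uv-a(c)).
\]
There are $3m+6$ parameters. We claim that the points $g(\Xi(\omega))$ with $\det M(\omega)\ne0$ are dense in $G$.

Fix $x^*\in\R^n$. Let $x_\delta$ minimize $g_0^\delta$ on the compact set
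\[
\{x:\ g_i^\delta(x)=g_i^\delta(x^*),\ i=1,\ldots,p\}.
\]
Since $\|x_\delta\|^2\le g_p^\delta(x^*)$, the points $x_\delta$ stay bounded as $\delta\to0$, and so $g(x_\delta)\to g(x^*)$. The gradients of $g_0^\delta,\ldots,g_p^\delta$ at $x_\delta$ are linearly dependent. Thus $H_\delta(c)x_\delta=-a(c)$ for some $c\ne0$.

For small $\delta$, the space $E=\ker H_\delta(c)$ has dimension $d\le p$. Choose $t$ by Lemma \ref{lem:U}. Let the first $d$ entries of $\theta$ equal a small $\theta_0>0$, and let the others vanish. With respect to $E\oplus E^\perp$, the second diagonal block of $M$ is invertible. Its Schur complement is $\theta_0$ times a positive definite matrix, up to $O(\theta_0^2)$. So $M$ is invertible, and $x_\delta=\Xi(\omega)$ for $v=\diag(\theta)U^Tx_\delta$. This proves the claim.

Therefore $y\in F_m$ if and only if
\[
\exists\rho\ \forall\eta\ \exists\omega:\quad \eta=0\ \ \text{or}\ \ \bigl(\det M(\omega)\ne0\ \text{ and }\ \|g(\Xi(\omega))-(y,\rho)\|^2<\eta^2\bigr).
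\]
For $F_m(\epsilon)$, add the condition $\rho\le\epsilon^2$ and keep $\epsilon$ free. After clearing denominators, there are at most four polynomials, of degree $O(mn^2)$. Apply Lemma \ref{lem:QE} to this formula and to its negation, with $k=3m+6$ and $\ell\le m+1$. Both the set and its complement become unions of $C_mn^{O(m^2)}$ pieces. Each piece is given by $C_mn^{O(m)}$ sign conditions of degree $C_mn^{O(m)}$.

The set is nonconvex exactly when there are two of its pieces $P,P'$ and a piece $P''$ of its complement such that
\[
\exists y\in P\ \ \exists y'\in P'\ \ \exists\lambda\in[0,1]:\quad \lambda y+(1-\lambda)y'\in P''.
\]
Apply Lemma \ref{lem:QE} to each triple separately, with $k=2m+1$ and the single free variable $\epsilon$. There are $C_mn^{O(m^2)}$ triples, and each takes time $C_mn^{O(m^2)}\tau^{O(1)}$. Real root isolation combines the results.
\end{proof}

It remains to show that the exponents have the right order. ETH \cite{IP} asserts that, for some $s_0>0$, 3-SAT with $N$ variables cannot be solved in time $O(2^{s_0N})$. We take every clause to have three literals, repetitions allowed, so there are $K\le8N^3$ clauses. The first reduction begins with a product of polygons, as in the work of Knauer, K\"onig and Werner \cite{KKW} on norm maximization.

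\begin{theorem}\label{thm:lowlocal}
Assume ETH. There is $\gamma>0$ such that, for every sufficiently large fixed $m$, no algorithm running in time $O(n^{\gamma m})$ on data with $\tau\le C_m\log n$ can do either of the following:
\begin{itemize}
\item[(a)] distinguish $\epsilon_f=0$ from $\epsilon_f=+\infty$ for homogeneous $f$ having $\|x\|^2$ as a component;
\item[(b)] distinguish $\epsilon_f\le1/2$ from $\epsilon_f=+\infty$ when $\nu=1$.
\end{itemize}
\end{theorem}

\begin{proof}
Let $k=\lfloor(m-3)/2\rfloor$ and $Q=2^{\lceil N/k\rceil}$, where we may assume $Q\ge4$. After adding unused variables, split the variables of a formula into $k$ groups with $Q$ assignments each. Represent these assignments by distinct rational unit vectors $v_1,\ldots,v_Q\in\R^2$ of bit size $O(\log Q)$, among them $(\pm1,0)$ and $(0,\pm1)$. Put $\delta=\min_{\alpha\ne\beta}(1-v_\alpha^Tv_\beta)\in(0,1]$.

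Let $\Pi\subset\R^{2k}$ consist of the points $c=(c^1,\ldots,c^k)$ of $(\conv\{v_1,\ldots,v_Q\})^k$ that satisfy
\[
v_{\alpha_1}^Tc^{j_1}+v_{\alpha_2}^Tc^{j_2}+v_{\alpha_3}^Tc^{j_3}\le3-\delta
\]
whenever there is a clause whose $i$-th literal belongs to group $j_i$ and is false under $\alpha_i$, for $i=1,2,3$. The polytope $\Pi$ is given by at most $kQ+k^3Q^3$ inequalities, all with positive right sides.

On the product of polygons, $\|c\|^2\le k$, with equality only at the vertices. A vertex belongs to $\Pi$ exactly when it encodes a satisfying assignment. So $\max_\Pi\|c\|^2=k$ if the formula is satisfiable. Otherwise the maximum is at most $k-Q^{-C_m}$, since it is attained at a vertex of $\Pi$, which solves a $2k\times2k$ linear system of bit size $O(\log Q)$. Choose a rational $R>0$ of bit size $O(C_m\log Q)$ with $k-Q^{-C_m}\le R^2<k$. Rescale the inequalities to write $R^{-1}\Pi=\{c:\ p^Tc\le1,\ p\in P\}$. Then:
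\begin{itemize}
\item if the formula is unsatisfiable, $\conv P$ contains the unit ball, by polarity;
\item if it is satisfiable, some $c$ has $\|c\|>1\ge\max_{p\in P}p^Tc$.
\end{itemize}

Let $x$ consist of $X_0,\ldots,X_{2k}\in\mathbb C=\R^2$ and of real variables $\xi_{p,\sigma}$, where $p\in P$ and $\sigma\in\{\pm1\}^2$. Define $f(x)=(y(x),w(x),\|x\|^2)\in\R^{2k}\times\R^2\times\R$ by
\[
y_i(x)=2\,{\rm Re}(\overline{X_0}X_i)+\sum_{p,\sigma}p_i\xi_{p,\sigma}^2,\qquad
w(x)=\sum_{i=0}^{2k}X_i^2+\sum_{p,\sigma}\sigma\xi_{p,\sigma}^2 .
\]
Append a zero component if $m=2k+4$.

The variables $\xi$ alone produce the convex cone over $\conv P\times[-1,1]^2\times\{1\}$. For $\xi=0$ we have $\|y(x)\|\le\|x\|^2$ and $\|w(x)\|\le\|x\|^2$. So in the unsatisfiable case $F_m$ is this cone. Each $F_m(\epsilon)$ is its intersection with a half-space, and $\epsilon_f=+\infty$.

In the satisfiable case,
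\begin{equation}\label{eq:sos}
\|c\|\,\|x\|^2-c^Ty(x)=\|c\|\sum_{i=1}^{2k}\Bigl|X_i-\frac{c_i}{\|c\|}X_0\Bigr|^2+\sum_{p,\sigma}(\|c\|-p^Tc)\xi_{p,\sigma}^2\ge0 .
\end{equation}
Equality holds on a plane parametrized by $X_0$, where $w=2X_0^2$ and $\|x\|^2=|w|$. So a supporting hyperplane meets $F_m(\epsilon)$ in the lateral surface of a circular cone. This set is not convex for any $\epsilon>0$, and $\epsilon_f=0$.

For (b), use $\widehat f(x,z)=f(x)+z$ with $z\in\R^m$, for which $\nu=1$. The image of the ball of radius $\epsilon$ is
\[
\{b+z:\ b\in\theta F_m(1),\ \theta\ge0,\ \theta+\|z\|^2\le\epsilon^2\},
\]
which is convex in the unsatisfiable case. In the satisfiable case, let $\epsilon>1/2$ and $\widehat c=(c,0)\in\R^m$. By (\ref{eq:sos}), on this ball
\[
\widehat c^{\,T}\widehat f(x,z)\le\|c\|(\epsilon^2-\|z\|^2+\|z\|)\le\|c\|(\epsilon^2+1/4).
\]
Equality holds exactly when $z=\widehat c/(2\|c\|)$ and $x$ lies in the above plane with $\|x\|^2=\epsilon^2-1/4$. These points are mapped onto a circle, so the image of the ball is not convex.

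For fixed $k$, we have $n=O(2^{3N/k})$, and the construction takes time $N^{O(1)}2^{O(N/k)}$. Since $m\le3k$ for large $m$, an algorithm as in the statement with $\gamma=s_0/10$ would contradict ETH.
\end{proof}

To reach the exponent $m^2$, we store about $m\log n$ bits in each of about $m$ coordinates of the target point. A clause reads only three coordinates. It can therefore be checked by three decoders with $O(m)$ inequalities each, and all clauses can share these decoders. The next lemma provides a single digit.

\begin{lemma}\label{lem:digit}
Let $T\subset\mathbb Z^d$ be finite and nonempty, let $R=\max_{a\in T}\|a\|_1$ and $0<\delta<1$, and put $\eta=\delta^2/(2(1+2R+d)^2)$. Consider the $2d+3$ strict homogeneous quadratic inequalities in $(x_0,t,\xi)\in\R\times\R^d\times\R^T$ given by
\[
\Bigl|\sum_{a\in T}\xi_a^2-x_0^2\Bigr|<\eta x_0^2,\qquad
\Bigl\|\sum_{a\in T}\xi_a^2a-x_0t\Bigr\|_\infty<\eta x_0^2,\qquad
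\sum_{a\in T}\xi_a^2\|a\|^2-\|t\|^2<\eta x_0^2 .
\]
For $x_0=1$, they are solvable in $\xi$ whenever $t\in T$, and their solvability implies ${\rm dist}(t,T)<\delta$.
\end{lemma}

\begin{proof}
For $t\in T$, take $\xi_t=1$ and all other entries zero. Conversely, the inequalities give $\sum_a\xi_a^2>1/2$ and $\|t\|_1\le2R+d$. Expanding the squares,
\[
\sum_a\xi_a^2\|a-t\|^2<\eta(1+2\|t\|_1+\|t\|^2)\le\eta(1+\|t\|_1)^2\le\delta^2/2 .
\]
Hence $\|a-t\|<\delta$ for some $a\in T$.
\end{proof}

\begin{theorem}\label{thm:lowglobal}
Assume ETH. There is $\gamma>0$ such that, for every sufficiently large fixed $m$, no algorithm decides the convexity of $F_m$ in time $O(n^{\gamma m^2})$. This holds even if $\tau=O(m\log n)$ and $F_m$ is known to be either $\R^m$ or nonconvex.
\end{theorem}

\begin{proof}
Let $k=\lfloor(m-12)/30\rfloor$ and $Q=2^{\lceil N/k^2\rceil}$. After adding unused variables, split the variables of a formula into $k^2$ groups with $Q$ assignments each. Index the groups by a row $j\in\{1,\ldots,k\}$ and a position $l\in\{0,\ldots,k-1\}$. An assignment of all variables is then a point
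\[
z\in\mathcal Z=\{0,\ldots,Q^k-1\}^k,
\]
where the $l$-th digit of $z_j$ in base $Q$ is the assignment of group $(j,l)$.

For a clause $\kappa\in\{1,\ldots,K\}$ and $i\in\{1,2,3\}$, let $j(\kappa,i)$ be the row of its $i$-th literal. If this literal has position $l$, let $D(\kappa,i,l)$ be the set of digits that make it false. For the other positions, let $D(\kappa,i,l)=\{0,\ldots,Q-1\}$. Thus $z$ violates clause $\kappa$ if and only if, for all $i$ and $l$, the $l$-th digit of $z_{j(\kappa,i)}$ lies in $D(\kappa,i,l)$. With $e_1,\ldots,e_k$ the standard basis of $\R^k$, put
\begin{align*}
T_0&=\{(\kappa,e_{j(\kappa,1)},e_{j(\kappa,2)},e_{j(\kappa,3)}):\ 1\le\kappa\le K\},\\
T_{il}&=\{(\kappa,d):\ 1\le\kappa\le K,\ d\in D(\kappa,i,l)\},
\end{align*}
and let $\delta=1/(3(k+1)Q^k)$.

We build a system of strict inequalities with a parameter $y\in\R^k$. Its vector of unknowns $x$ consists of $x_0,h,d_{il}\in\R$, of $s_1,s_2,s_3,u,u'\in\R^k$, and of a separate vector $\xi$ for each use of Lemma \ref{lem:digit}. Put
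\[
\Lambda=\sum_{j=1}^k\Bigl(u_j\bigl(y_j+\tfrac12\bigr)+u_j'\bigl(Q^k-\tfrac12-y_j\bigr)\Bigr).
\]
The system consists of:
\begin{itemize}
\item[(i)] the inequalities of Lemma \ref{lem:digit} for $T_0$, with $t=(h,s_1,s_2,s_3)$;
\item[(ii)] the inequalities of Lemma \ref{lem:digit} for each $T_{il}$, with $t=(h,d_{il})$;
\item[(iii)] $\pm\bigl(s_i^Ty-\sum_lQ^ld_{il}\bigr)-\frac23x_0+\Lambda<0$, for $i=1,2,3$ and both signs;
\item[(iv)] $-x_0<0$, and $-u_j<0$, $-u_j'<0$ for $j=1,\ldots,k$.
\end{itemize}
There are $p=(6k+5)+21k+6+(2k+1)=29k+12$ inequalities, which we write as $G_1(y,x)<0,\ldots,G_p(y,x)<0$. Each $G_r$ has degree at most two in $(y,x)$ and no constant term. For fixed $y$, it is homogeneous in $x$ of degree one or two.

Let $\Omega$ be the set of $y$ for which the system is solvable, and let $\mathcal B=[-\frac12,Q^k-\frac12]^k$. We prove three properties.

\emph{(A) Every $y\notin\mathcal B$ belongs to $\Omega$.} Take $x_0=1$, and satisfy (i) and (ii) using any clause and any admissible digits. One coefficient of $(u,u')$ in $\Lambda$ is negative. So $\Lambda$ can be made arbitrarily negative with $u,u'>0$, which gives (iii).

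\emph{(B) If $z\in\mathcal Z$ violates a clause $\kappa$ and $\|y-z\|_\infty\le\frac12$, then $y\in\Omega$.} Take $x_0=1$, $h=\kappa$ and $s_i=e_{j(\kappa,i)}$, and let the $d_{il}$ be the digits of $z_{j(\kappa,i)}$. Then (i) and (ii) are solvable. The left side of (iii) is at most $\Lambda-\frac16$, which is negative for small $u,u'>0$.

\emph{(C) If $z\in\mathcal Z\cap\Omega$, then $z$ violates a clause.} Take a solution for $y=z$, and scale it so that $x_0=1$. By Lemma \ref{lem:digit}, there is a clause $\kappa$ with $|h-\kappa|<\delta$ and $\|s_i-e_{j(\kappa,i)}\|<\delta$. Since $\delta<\frac12$, the same $\kappa$ occurs in every part of (ii). So there are digits $d^*_{il}\in D(\kappa,i,l)$ with $|d_{il}-d_{il}^*|<\delta$. As $\Lambda\ge0$ on $\mathcal B$, (iii) gives
\[
\Bigl|z_{j(\kappa,i)}-\sum_lQ^ld_{il}^*\Bigr|<\frac23+\delta\|z\|+\delta\sum_lQ^l\le\frac23+\delta(k+1)Q^k=1 .
\]
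The left side is an integer, so it is zero for $i=1,2,3$. Hence $z$ violates $\kappa$.

Now define
\[
f(y,x,\sigma)=\bigl(y,\ G_1(y,x)+\sigma_1^2,\ \ldots,\ G_p(y,x)+\sigma_p^2\bigr)\in\R^{30k+12}.
\]
If $y\in\Omega$, scaling a solution $x$ sends every $G_r$ to $-\infty$. The range therefore contains $\{y\}\times\R^p$. If $y\notin\Omega$, the range omits $(y,-1,\ldots,-1)$. To have exactly $m$ components, append new free variables as components, which multiplies the range by a linear space.

If the formula is unsatisfiable, (A) and (B) give $\Omega=\R^k$, so $F_m=\R^m$. If it is satisfiable, (C) gives $F_m\ne\R^m$, while (A) gives $\conv F_m=\R^m$. In this case $F_m$ is not convex.

The number of variables is $n=O(kKQ)$, which is $O(N^32^{N/k^2})$ for fixed $k$. The bit size is $O(k\log Q+\log K)=O(m\log n)$, and the construction takes time polynomial in $n$. For large $m$ we have $m\le31k$. So a running time $O(n^{\gamma m^2})$ is at most a polynomial in $N$ times $2^{961\gamma N}$. With $\gamma=s_0/1000$, this contradicts ETH.
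\end{proof}

\section{Discussion}

A positive definite combination of the $A_i$ is the standard hypothesis in \cite{P98}. It also restores the linear exponent.

\begin{corollary}
If the data include a vector $c$ with $A(c)\succ0$, then the convexity of $F_m$ can be decided in time $C_mn^{O(m)}\tau^{O(1)}$. Under ETH, the exponent is optimal up to a constant factor.
\end{corollary}

\begin{proof}
Consider the homogeneous map
\[
q(x,x_0)=\Bigl(\tfrac12x^TA_1x+x_0a_1^Tx,\ \ldots,\ \tfrac12x^TA_mx+x_0a_m^Tx,\ x_0^2\Bigr).
\]
For $\theta>\frac12a(c)^TA(c)^{-1}a(c)$, the form $(c,\theta)^Tq$ has a positive definite matrix $B$. So the range of $q$ is closed. It is the closure of the cone over $F_m\times\{1\}$, and its section at last coordinate $1$ is $F_m\times\{1\}$. It is therefore convex if and only if $F_m$ is.

The images under $q$ of the balls of the norm defined by $B$ are truncations of this cone by parallel hyperplanes. Hence $F_m$ is convex exactly when the radius of convexity of $q$ in this norm is infinite. By a linear change of variables, the description (\ref{eq:test}) holds for this norm with $B$ in place of $I$ in $H(c)$. The rest of the proof of Theorem \ref{thm:local} is unchanged. The lower bound follows from Theorem \ref{thm:lowlocal}(a).
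\end{proof}

The quadratic exponent also appears in the geometry of the range, without any hypothesis from complexity theory. A fiber of $f$ has only $n^{O(m)}$ connected components \cite{B97}. For projections of sets defined by few quadratics, Basu and Zell \cite{BZ} proved upper bounds with larger exponents. The following result shows that the complement of $F_m$ does require the exponent $m^2$.

\begin{theorem}
The set $\R^m\setminus F_m$ has at most $C_mn^{O(m^2)}$ connected components. For $m\ge42$, $k=\lfloor(m-12)/30\rfloor$ and all large $n$, it can have at least $n^{k^2}/C_m$ components.
\end{theorem}

\begin{proof}
The bounds on numbers and degrees in Lemma \ref{lem:QE} also hold for real coefficients \cite{Re}. So the proof of Theorem \ref{thm:global} writes the complement as a union of $C_mn^{O(m^2)}$ pieces. A piece given by $s$ sign conditions of degree at most $D$ in $\R^m$ has at most $(2sD)^{O(m)}$ components \cite{BPR}. Here $s,D\le C_mn^{O(m)}$, which gives the upper bound.

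For the lower bound, let $Q\ge2$ be a power of two. Apply the construction of Theorem \ref{thm:lowglobal} to the $k$ clauses stating that the lowest bit of each $z_j$ is zero. The satisfying assignments are the $(Q^k/2)^k$ points of $\mathcal Z$ with even coordinates. By (A) and (B), $\R^k\setminus\Omega$ is contained in the pairwise disjoint closed unit cubes centered at these points. By (C), it contains all their centers. The complement of $F_m$ projects onto $\R^k\setminus\Omega$, so it has at least $(Q^k/2)^k$ components. The construction uses $O(k^2Q)$ variables. Take the largest admissible $Q$, and add unused variables to reach $n$.
\end{proof}

\begin{example}
For Polyak's map $f(x)=(x_1x_2-x_1,\ x_1x_2+x_2)$, the matrix $H(c)$ is singular and positive semidefinite exactly when $c_1+c_2=\pm1$. The range condition leaves only $c=(-\frac12,-\frac12)$, with $z(c)=(-\frac14,\frac14)$ and kernel spanned by $(1,1)$. Since $f_2-f_1=x_1+x_2$, the two points $z(c)\pm s(1,1)$ have different images for $s>0$, so $\rho(c)=0$. Formula (\ref{eq:radius}) gives the known value $\epsilon_f=1/(2\sqrt2)$.

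For a singular center, take $f(x)=(x_1,\ \frac12(\alpha x_1^2+x_2^2))$. Here $H(c)=\diag(1+\alpha c_2,1+c_2)$. If $\alpha<0$ or $\alpha>1$, then $c=(0,-1/\alpha)$ belongs to $\mathcal C$ with $z(c)=0$ and $\rho(c)=0$, so $\epsilon_f=0$. If $0\le\alpha\le1$, every $c\in\mathcal C$ has $c_2=-1$. The spheres to be tested are mapped to points when $\alpha<1$ and to segments when $\alpha=1$. Hence $\epsilon_f=+\infty$, although $\nu=0$.
\end{example}

\section{Conclusions}

The radius of convexity of a quadratic transformation is determined by its restrictions to spheres in at most $(m+1)^3+m$ variables. For every fixed $m$, both this radius and the convexity of the whole range can be found in polynomial time. Under ETH, the optimal exponents have orders $m$ and $m^2$, respectively.

Two questions remain open. First, for the convexity of a single image $F_m(\epsilon)$ with a prescribed radius, we only know that the exponent lies between the orders $m$ (under ETH) and $m^2$. Theorem \ref{thm:radius} does not settle this, because its proof uses all smaller radii. Second, our algorithms rely on quantifier elimination, and their constants $C_m$ are very large. It would be useful to have a practical method for evaluating (\ref{eq:radius}) when $m$ is small.

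\begin{thebibliography}{99}
\bibitem{As} E. Asplund, A $k$-extreme point is the limit of $k$-exposed points, Israel J. Math. 1, 161--162 (1963)
\bibitem{B93} A. Barvinok, Feasibility testing for systems of real quadratic equations, Discrete Comput. Geom. 10, 1--13 (1993)
\bibitem{B97} A. Barvinok, On the Betti numbers of semialgebraic sets defined by few quadratic inequalities, Math. Z. 225, 231--244 (1997)
\bibitem{BPR} S. Basu, R. Pollack, M.-F. Roy, Algorithms in Real Algebraic Geometry, 2nd edn., Springer (2006)
\bibitem{BZ} S. Basu, T. Zell, On projections of semi-algebraic sets defined by few quadratic inequalities, Discrete Comput. Geom. 39, 100--122 (2008)
\bibitem{Br} L. Brickman, On the field of values of a matrix, Proc. Amer. Math. Soc. 12, 61--66 (1961)
\bibitem{Di} L.L. Dines, On the mapping of quadratic forms, Bull. Amer. Math. Soc. 47, 494--498 (1941)
\bibitem{Dy} A. Dymarsky, Convexity of a small ball under quadratic map, Linear Algebra Appl. 488, 109--123 (2016)
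\bibitem{DGVP} A. Dymarsky, E. Gryazina, S. Volodin, B. Polyak, Geometry of quadratic maps via convex relaxation, arXiv:1810.00896 (2018)
\bibitem{FO} F. Flores-Baz\'an, F. Opazo, Characterizing the convexity of joint-range for a pair of inhomogeneous quadratic functions and strong duality, Minimax Theory Appl. 1, 257--290 (2016)
\bibitem{GR} A. Gabizon, R. Raz, Deterministic extractors for affine sources over large fields, Combinatorica 28, 415--440 (2008)
\bibitem{GP} D. Grigoriev, D.V. Pasechnik, Polynomial-time computing over quadratic maps I: sampling in real algebraic sets, Comput. Complexity 14, 20--52 (2005)
\bibitem{GJK} E. Gutkin, E.A. Jonckheere, M. Karow, Convexity of the joint numerical range: topological and differential geometric viewpoints, Linear Algebra Appl. 376, 143--171 (2004)
\bibitem{HN} T.N. Hoang, H.Q. Nguyen, Hidden convexity of the joint range of three quadratic forms and applications, arXiv:2610.30706 (2026)
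\bibitem{IP} R. Impagliazzo, R. Paturi, On the complexity of $k$-SAT, J. Comput. System Sci. 62, 367--375 (2001)
\bibitem{KKW} C. Knauer, S. K\"onig, D. Werner, Fixed-parameter complexity and approximability of norm maximization, Discrete Comput. Geom. 53, 276--295 (2015)
\bibitem{KLV} E. Knill, R. Laflamme, L. Viola, Theory of quantum error correction for general noise, Phys. Rev. Lett. 84, 2525--2528 (2000)
\bibitem{LP} C.-K. Li, Y.-T. Poon, Quantum error correction and generalized numerical ranges, arXiv:0812.4772 (2008)
\bibitem{MS} J.J. Mor\'e, D.C. Sorensen, Computing a trust region step, SIAM J. Sci. Statist. Comput. 4, 553--572 (1983)
\bibitem{NCS} H.-Q. Nguyen, Y.-C. Chu, R.-L. Sheu, On the convexity for the range set of two quadratic functions, J. Ind. Manag. Optim. 18, 575--592 (2022)
\bibitem{P98} B.T. Polyak, Convexity of quadratic transformations and its use in control and optimization, J. Optim. Theory Appl. 99, 553--583 (1998)
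\bibitem{P01} B.T. Polyak, Convexity of nonlinear image of a small ball with applications to optimization, Set-Valued Anal. 9, 159--168 (2001)
\bibitem{RG} M. Ramana, A.J. Goldman, Quadratic maps with convex images, RUTCOR Research Report 36-94, Rutgers University
\bibitem{Re} J. Renegar, On the computational complexity and geometry of the first-order theory of the reals, Parts I--III, J. Symbolic Comput. 13, 255--352 (1992)
\bibitem{Tv} H. Tverberg, A generalization of Radon's theorem, J. London Math. Soc. 41, 123--128 (1966)
\bibitem{X} Y. Xia, On local convexity of quadratic transformations, arXiv:1405.6042 (2014)
\end{thebibliography}

\end{document}
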